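# Learning to Specialize in Parallel Agents: Quadratic Acceleration of State Entropy Maximization in Deterministic Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel agents trained to maximize the entropy of their pooled state visits tend to become nearly deterministic specialists. De Paola et al. (2025), who observed this, asked whether specialization can beat the linear acceleration of identical agents. We answer this question for the teams that policy gradient finds. The setting is a finite-horizon tabular MDP with time-dependent softmax policies, trained with a small log barrier and occasional restarts from arbitrary states.

We prove that at every approximate second-order stationary point, one episode from each of $m$ agents has expected entropy within $\nu/m+C/m^2$ of the infinite-trials optimum. Here $C$ depends only on the environment, and $\nu$ measures its noise and vanishes when it is deterministic. Identical agents lose $\Omega(1/m)$ unless a single episode can attain the optimum with certainty. Outside that case, $m$ trained agents in a deterministic environment are worth $\Omega(m^2)$ identical ones.

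With one trial per agent during training, $C$ can be exponential in the number of states $S$. Let $d_{\min}$ be the smallest mass of the optimal state distribution. With a number of trials polynomial in the problem size and $1/d_{\min}$, the constant falls to $S/d_{\min}$, which is optimal in the worst case up to an absolute factor. A perturbed policy gradient in which the agents share one scalar reaches these guarantees in polynomial time. The acceleration concerns data collection after training.

## 1. Introduction

When no task is specified, a natural way to explore is to maximize the entropy of the visited states (Hazan et al., 2019). Modern simulators do so with many replicas of one environment, and $m$ copies of a policy collect data $m$ times faster than one.

De Paola et al. (2025) proposed to give every replica its own policy and to reward all of them with the entropy of the pooled data. In their experiments the agents became diverse and almost deterministic, and they outperformed a shared policy. The authors asked whether specialization could go beyond linear acceleration. Their work gives no guarantee for the trained team.

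A small example shows what is at stake. Suppose each agent must enter one of a few rooms. If all agents draw a room from the same distribution, the occupancies fluctuate by about $1/\sqrt m$, which costs entropy of order $1/m$. If the rooms are assigned in advance, only a rounding error of order $1/m$ remains, and the cost is of order $1/m^2$.

During training, however, nobody assigns the rooms. The objective is not concave, and the best identical policy is a stationary point of it. A guarantee of convergence to a stationary point or to a Nash equilibrium therefore cannot show any benefit from specialization. This leaves two questions:

> *Does the shared entropy reward force the agents to specialize?*
>
> *How much acceleration can policy gradient be guaranteed to deliver?*

We study the second-order stationary points of the objective. Throughout, policies are tabular and may depend on the time step, and training uses a log barrier and restarts from arbitrary states. De Paola et al. use stationary policies and neither device.

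**Original Contributions.**

- For the single-trial objective, every approximate second-order stationary point loses at most $\nu/m+C/m^2$ entropy. All but $S-1$ agents have essentially no variance beyond the noise of the environment (Theorem 4.1).
- Training with polynomially many trials per agent, and then deploying with one, gives $C\le S/d_{\min}$ (Theorem 4.2). With one training trial, local maxima can force $C$ to be exponential (Theorem 4.3).
- A perturbed policy gradient, started from identical agents, attains these bounds in polynomial time (Theorem 5.1).
- In deterministic environments where no single episode is optimal, the resulting acceleration is quadratic. No team can do better in the worst case, and persistent noise restores the order $1/m$ for all independent teams (Section 6).

## 2. Preliminaries

**Notation.** We write $\mathcal H$ for Shannon entropy, $\mathrm{KL}$ for relative entropy and $e_s$ for the basis vector of state $s$. Logarithms are natural.

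**Interaction Model.** An environment has $S\ge2$ states, $A\ge2$ actions, a horizon $T$, an initial distribution $\mu$ and kernels $P_t$. The kernels may depend on $t$. An episode is $s_0,a_0,\dots,s_{T-1},a_{T-1}$, with $s_0\sim\mu$ and $s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$. The environment is *deterministic* if all these distributions are point masses. We assume that every state can be visited by some policy.

A *node* is a pair $x=(t,s)$. A Markov policy assigns an action distribution $\pi(\cdot\mid x)$ to each node. A *team* consists of $m\ge2$ agents acting independently in copies of the environment.

**State Distributions.** An episode has the frequency vector $Y=\frac1T\sum_{t<T}e_{s_t}$, and we put $d_\pi=\mathbb E_\pi Y$.

Drawing one action from $\pi$ independently at every node gives a random deterministic policy $f$. An episode meets each node at most once, so running $f$ has the same law as running $\pi$. The achievable state distributions thus form the polytope $\mathcal D=\operatorname{conv}\{d_f\}$. History-dependent policies add no further points (Puterman, 1994, Theorem 5.5.1).

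**State Entropy Maximization.** Let $d^\star$ maximize $\mathcal H$ over $\mathcal D$, and let $\mathcal H^\star=\mathcal H(d^\star)$ be the infinite-trials optimum. Entropy has infinite slope at zero, so $d_{\min}=\min_s d^\star(s)>0$. Define
$$\|z\|_\star^2=\sum_s\frac{z(s)^2}{d^\star(s)},\qquad W(\pi)=\mathbb E_\pi\|Y-d_\pi\|_\star^2 .$$
Our bounds use two constants of the environment:
$$\nu=\max_{f\text{ deterministic Markov}}W(f),\qquad \Lambda=\max_{\text{possible episodes}}\|Y\|_\star^2 .$$
We have $1\le\Lambda\le1/d_{\min}$, and $W(\pi)\le\Lambda$ for every $\pi$.

In a deterministic environment $\nu=0$. Suppose instead that $\mu$ and each $P_t(\cdot\mid s,a)$ put mass at least $1-p$ on one state. A deterministic policy then leaves its nominal trajectory with probability at most $pT$, so $\nu\le2pT\Lambda$.

## 3. Problem Formulation

We judge a team by the data it collects in one episode per agent.

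**Definition 3.1 (Deficit).** Let $\hat d$ be the average of the $m$ frequency vectors. The deficit of the team is
$$\operatorname{Def}=\mathcal H^\star-\mathbb E\,\mathcal H(\hat d).$$

Minimizing the deficit is the single-trial problem of De Paola et al. (2025). For training, agent $i$ uses a softmax policy $\pi^i(a\mid x)\propto\exp\theta^i(x,a)$.

**Definition 3.2 (Training Objective).** A *training episode* is an ordinary episode with probability $1-\rho$. Otherwise it starts at a uniformly random node $(t,s)$ and is recorded with $s_0=\dots=s_t=s$. Let $\mathcal J(\theta)$ be the expected entropy of the pooled frequencies when each agent runs $n$ independent training episodes. The training objective is
$$F(\theta)=\mathcal J(\theta)+\lambda\sum_{i,x,a}\log\pi^i(a\mid x).$$

Restarts and log barriers are standard ways to keep policy gradients from vanishing (Kakade and Langford, 2002; Agarwal et al., 2021). We keep both small. With $q=\rho/(ST)$, we assume
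$$0<\rho\le\frac1{m^2},\qquad 0<\lambda\le\frac{q}{Am^4n^2}.\tag{1}$$

**Definition 3.3 (Stable Point).** A parameter $\theta$ is *stable* if
$$\|\nabla F(\theta)\|_2\le\lambda/2\qquad\text{and}\qquad\nabla^2F(\theta)\preceq\lambda I .$$

Every local maximum of $F$ is stable.

> **Landscape of Parallel State Entropy Maximization.** Bound the deficit of the *worst* stable point of $F$. The deficit is always evaluated with one ordinary episode per agent, whatever the value of $n$ in training.

## 4. Fast Rates at Every Stable Point

**Key Remarks.** The theorems below assume neither a good initialization nor isolated stationary points. Their proofs are in Appendix A. We begin with the single-trial objective.

> **Theorem 4.1.** For every environment there is a constant $C$ with the following property. If $n=1$ and (1) holds, every stable point satisfies
> $$\operatorname{Def}\le\frac\nu m+\frac C{m^2}.$$
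> All but at most $S-1$ agents satisfy $W(\pi^i)\le\nu+C/m$.

In a deterministic environment, the second statement says that almost every agent produces almost the same frequency vector in every episode. This matches the behavior seen by De Paola et al. More training trials make the constant explicit.

> **Theorem 4.2.** Let $B\ge SAT/d_{\min}$, $\rho=1/(B^3m^2)$ and $n\ge B^9m$, and let $\lambda$ satisfy (1). Every stable point satisfies
> $$\operatorname{Def}\le\frac\nu m+\frac{S\Lambda}{m^2}\le\frac\nu m+\frac{S}{d_{\min}\,m^2}.$$
> All but at most $S-1$ agents satisfy $W(\pi^i)\le\nu+1/m$.

The deficit also bounds $\mathbb E\|\hat d-d^\star\|_2^2$ (Lemma A.1). When $\nu=0$, the collected data therefore approach $d^\star$ at rate $1/m$.

It might seem best to train with the number of trials used at deployment. The next theorem shows that this choice can create poor local maxima.

> **Theorem 4.3.** For every $k\ge2$ there is a deterministic environment, with time-dependent kernels, in which $S=2k+1$, $A=2$, $T=4k$ and $d_{\min}=3/(8k)$, and the following holds. For $m=4^k$, $n=1$ and all sufficiently small $\rho,\lambda>0$, the objective $F$ has a local maximum with
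> $$\operatorname{Def}\ge\frac1{100\,km}.$$

The constant of Theorem 4.1 is thus at least $4^k/(100k)$ here. In the same environment, Theorem 4.2 gives $O(k^2/m^2)$.

**Primary Insight.** For intuition only, let $\bar d=\frac1m\sum_i d_{\pi^i}$ and expand the objective near $d^\star$:
$$\mathcal J\approx\mathcal H(\bar d)-\frac1{2m^2n}\sum_iW(\pi^i).$$
The first-order conditions push $\bar d$ towards $d^\star$. Now suppose that $S$ agents each randomize in a way that affects their state distribution. These effects lie in a space of dimension $S-1$, so some combination of them leaves $\bar d$ unchanged. Along that combination the variance is strictly concave, and the team is at a saddle.

This argument works however small the variance penalty is. A larger $n$ weakens the penalty, so it distorts $\bar d$ less and still forces specialization.

## 5. Policy Gradient with a Shared Entropy Signal

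Our algorithm is the REINFORCE method of De Paola et al. (2025), applied to $F$ and perturbed with Gaussian noise. Each update uses the agent's own episodes and one shared number.

> **Algorithm 1: Perturbed Policy Gradient for Parallel State Entropy**
>
> 1. Set $\theta^i=0$ for every agent.
> 2. Repeat $K$ times:
>    - Each agent runs $n$ training episodes.
>    - The entropy $R$ of the pooled frequencies is broadcast.
>    - Each agent draws isotropic Gaussian noise $\xi^i$ and updates
> $$\theta^i\leftarrow\theta^i+\eta\Big(R\sum_{(x,a)\text{ played by }i}\nabla\log\pi^i(a\mid x)+\lambda\sum_{x,a}\nabla\log\pi^i(a\mid x)+\xi^i\Big).$$
> 3. Estimate the single-trial entropy of every iterate from ordinary episodes, and return the best iterate.

The first sum counts repeated pairs with multiplicity.

> **Theorem 5.1.** Let $\lambda=q/(Am^4n^2)$ and $\delta\in(0,1)$. The remaining parameters of Algorithm 1 can be chosen so that the following statements hold with probability at least $1-\delta$.
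>
> 1. With $n=1$ and $\rho=m^{-2}$, the output satisfies $\operatorname{Def}\le\nu/m+(C+1)/m^2$, where $C$ is the constant of Theorem 4.1.
> 2. Given $B\ge SAT/d_{\min}$, with $n=\lceil B^9m\rceil$ and $\rho=1/(B^3m^2)$, the output satisfies $\operatorname{Def}\le\nu/m+(S\Lambda+1)/m^2$.
>
> The numbers of episodes and arithmetic operations are polynomial in $S,A,T,m$ and $\log(1/\delta)$, and also in $B$ in the second case.

## 6. Comparison with Identical Agents

We now compare the trained team with a shared policy, which may use arbitrary memory and private randomness. Define
$$\sigma^2=\min_\pi\mathbb E_\pi\|Y-d^\star\|_2^2,$$
where the minimum is over all such policies. Then $\sigma>0$ unless some policy produces $Y=d^\star$ with certainty. If $S>T$, every episode misses $S-T$ states, so $\sigma^2\ge(S-T)d_{\min}^2$.

**Proposition 6.1.**

1. Any $N$ independent agents sharing a policy have $\operatorname{Def}\ge\sigma^2/N$.
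2. Suppose that $T\ge2$ and $P_{T-2}(s'\mid s,a)\le1-p$ for all $s,a,s'$. Then any $m$ independent agents have $\operatorname{Def}\ge p/(mT^2)$.
3. For every $k\ge1$ there is a deterministic environment with $S=2k+1$ in which every team has $\operatorname{Def}\ge S\Lambda/(27m^2)$ whenever $m$ is an odd multiple of $k$.

Part 3 shows that the term $S\Lambda/m^2$ is optimal up to an absolute factor. In that example $S\Lambda\ge S/(4d_{\min})$, so the same is true of $S/(d_{\min}m^2)$. Combining part 1 with Theorem 5.1 gives the acceleration.

**Corollary 6.2.** On the success event of Theorem 5.1(2), matching the expected entropy of the $m$ trained agents takes at least
$$\frac{\sigma^2m^2}{\nu m+S\Lambda+1}$$
identical agents. For the output of Theorem 5.1(1), the same holds with $C$ in place of $S\Lambda$.

> **Takeaways.** When $\sigma>0$, the trained team achieves quadratic acceleration in deterministic environments. With slip probability $p$, the guaranteed gain over linear acceleration is of order $\min\{m,1/p\}$, up to factors depending on the environment.

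## 7. Related Work

**State Entropy Maximization.** Hazan et al. (2019) solve the infinite-trials problem with planning oracles. Mutti et al. (2022, 2023) show that the finite-trials problem is different and can be computationally hard. Zamboni et al. (2025) study agents in a shared environment. The closest work is De Paola et al. (2025), which introduced the objective and gradient estimator analyzed here. De Paola et al. (2026) develop the approach at a larger scale.

**Policy Gradient.** Global guarantees are known for concave functions of the expected state distribution (Zhang et al., 2020; Wolf et al., 2026). Such objectives cannot distinguish specialists from identical agents with the same average distribution. Our first-order argument uses the log-barrier technique of Agarwal et al. (2021), and saddle escape comes from Jin et al. (2021).

**Exploration with Multiple Agents.** Cisneros-Velarde et al. (2023) and Barnea et al. (2026) study the parallel cost of learning an unknown environment. We measure the data collected by a trained team.

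In Markov potential games, independent policy gradient finds approximate Nash equilibria (Leonardos et al., 2022), and these may be symmetric. Kleinberg et al. (2009) show that multiplicative weights generically selects pure equilibria in congestion games. Their use of instability to exclude mixed equilibria is the nearest precedent for our second-order argument.

**Rounding and Overparameterization.** The existence of selections with squared error $O(1/m^2)$ is classical. It follows from the Shapley–Folkman lemma (Starr, 1969) and also appears in herding (Chen et al., 2010). Our contribution is that, when $\nu=0$, every stable point of the entropy objective is such a selection.

The dimension count recalls the Burer–Monteiro analysis of Boumal et al. (2016). The use of a polyhedral error bound in Theorem 4.1 follows analyses of Frank–Wolfe methods (Lacoste-Julien and Jaggi, 2015; Beck and Shtern, 2017).

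## 8. Conclusions

With restarts and a small barrier, the shared entropy reward forces tabular time-dependent agents to specialize, and perturbed policy gradient finds such teams in polynomial time. Training with extra trials makes the $1/m^2$ term optimal in the worst case.

The results have clear limits. They are informative for teams that are large relative to the state space, and the training cost is a large polynomial that the acceleration does not count. In noisy environments, $\nu$ refers to the worst deterministic policy, so we do not obtain the best constant in front of $1/m$. Stationary policies, function approximation and training without restarts remain open.

## Appendix A. Main Proofs

Write $\bar d=\frac1m\sum_i d_{\pi^i}$ and $g=\mathcal H^\star-\mathcal H(\bar d)$. Both refer to ordinary episodes.

### A.1 From Means and Variances to the Deficit

**Lemma A.1.** For independent agents with arbitrary policies, $\|\bar d-d^\star\|_1^2\le2g$ and
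$$\mathbb E\|\hat d-d^\star\|_2^2\le\operatorname{Def}\le\frac g{d_{\min}}+\frac1{m^2}\sum_iW(\pi^i).$$

*Proof.* Put $r^\star=-\log d^\star$. Optimality of $d^\star$ gives $g_0:=\mathcal H^\star-\langle r^\star,\bar d\rangle\ge0$. Since $\mathcal H(d)=\langle r^\star,d\rangle-\mathrm{KL}(d\|d^\star)$,
$$g=g_0+\mathrm{KL}(\bar d\|d^\star),\qquad \operatorname{Def}=g_0+\mathbb E\,\mathrm{KL}(\hat d\|d^\star).$$
Every distribution $d$ satisfies
$$\|d-d^\star\|_2^2\le\tfrac12\|d-d^\star\|_1^2\le\mathrm{KL}(d\|d^\star)\le\|d-d^\star\|_\star^2 .$$
The first inequality holds because $d-d^\star$ sums to zero. The others are Pinsker's inequality and the $\chi^2$ bound. This proves the first two inequalities of the lemma.

For the last one, independence gives $\mathbb E\|\hat d-d^\star\|_\star^2=\|\bar d-d^\star\|_\star^2+m^{-2}\sum_iW(\pi^i)$. Moreover, $\|\bar d-d^\star\|_\star^2\le\mathrm{KL}(\bar d\|d^\star)/d_{\min}$. ∎

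### A.2 First-Order Conditions

In Sections A.2–A.4, the point $\theta$ is stable and (1) holds. Put $M=mn$.

Let $w^i(x)$ be the probability that a training episode of agent $i$ acts at $x$. Let $b$ be the expected pooled frequency vector in training, and let $\beta=\min_sb(s)$. A restart at $(T-1,s)$ produces $Y=e_s$, so
$$w^i(x)\ge q,\qquad\beta\ge q,\qquad b\ge(1-\rho)\bar d.\tag{2}$$

The barrier term has partial derivatives $\lambda(1-A\pi^i(a\mid x))$ and Hessian at least $-\lambda AI$. Stability therefore implies
$$\frac{\partial\mathcal J}{\partial\theta^i(x,a)}\le\lambda A\,\pi^i(a\mid x),\qquad\Big|\frac{\partial\mathcal J}{\partial\theta^i(x,a)}\Big|\le\lambda A,\qquad\nabla^2\mathcal J\preceq2\lambda AI.\tag{3}$$

Let $\varphi(z)=z\log z$. If $Z$ is the sum of the $M$ frequency vectors, the pooled entropy is $\log M-\frac1M\sum_s\varphi(Z(s))$. We use the representation
$$\varphi(z)=\int_0^\infty\big(e^{-\xi z}-1+z(1-e^{-\xi})\big)\frac{d\xi}{\xi^2}.\tag{4}$$
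It holds because both sides vanish at $0$ and $1$ and have second derivative $1/z$.

If $z$ is a sum of independent $[0,1]$-valued variables and has mean $\zeta$, convexity gives
$$e^{-\xi\zeta}\le\mathbb Ee^{-\xi z}\le e^{-(1-e^{-\xi})\zeta}.\tag{5}$$
The right side is at most $e^{-\xi\zeta/2}$ for $\xi\le1$, and at most $e^{-\zeta/2}$ for $\xi\ge1$.

**Lemma A.2.** For such a variable $z$ with $\zeta>0$, and for $y\in[0,1]$,
$$\big|\mathbb E[\varphi(z+y)-\varphi(z)]-y(1+\log\zeta)\big|\le3/\zeta .$$

*Proof.* Convexity of $\varphi$ and Jensen's inequality bound the expected increment above by $y(1+\log(\zeta+1))$. This gives the upper bound.

By (4) and its derivative, the expression inside the absolute value equals
$$\int_0^\infty\big(y\xi e^{-\xi\zeta}-(1-e^{-\xi y})\,\mathbb Ee^{-\xi z}\big)\frac{d\xi}{\xi^2}.$$
For $\xi\le1$, (5) gives $0\le\mathbb Ee^{-\xi z}-e^{-\xi\zeta}\le\frac12\xi^2\zeta e^{-\xi\zeta/2}$. Since $1-e^{-\xi y}\le\xi y$, this range contributes at least
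$$-\frac\zeta2\int_0^\infty\xi e^{-\xi\zeta/2}\,d\xi=-\frac2\zeta .$$
The range $\xi\ge1$ contributes at least $-e^{-\zeta/2}\ge-1/\zeta$. ∎

For $x=(t,s)$, let $\psi^i(x)$ be the expectation of $\frac1T\sum_{t'\ge t}e_{s_{t'}}$ when $\pi^i$ runs from $x$. Define $\psi^i(x,a)$ in the same way, with first action $a$. For a vector $r$, put
$$\operatorname{Adv}^i_r(x,a)=\langle r,\psi^i(x,a)-\psi^i(x)\rangle .$$
Telescoping gives the performance difference identity, valid for every Markov policy $f$:
$$\langle r,d_f-d_{\pi^i}\rangle=\mathbb E_f\sum_{t<T}\operatorname{Adv}^i_r(x_t,a_t).\tag{6}$$

**Lemma A.3.**

1. With $r'=-\log(b+1/M)$, we have $\langle r',d^\star-\bar d\rangle\le9ST$.
2. Suppose $M\beta\ge2$, and put $r=-\log b$ and $\alpha=15S/(M\beta)$. Then $\operatorname{Adv}^i_r(x,a)\le\alpha$ always, and $\operatorname{Adv}^i_r(x,a)\ge-\alpha$ whenever $\pi^i(a\mid x)\ge m^{-2}$. Moreover,
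$$g+\mathrm{KL}(d^\star\|b)\le\langle r,d^\star-\bar d\rangle+2\rho\le T\alpha+2\rho.\tag{7}$$

*Proof.* Condition on one training episode of agent $i$ having frequency vector $y$, and let $R$ be the pooled entropy. Say that $(\tilde r,\varepsilon)$ *linearizes* $R$ if, for constants $c_i$ independent of $y$,
$$\big|M\,\mathbb E[R\mid y]-c_i-\langle\tilde r,y\rangle\big|\le\varepsilon .$$

The score-function formula for one episode gives
$$\frac{\partial\mathcal J}{\partial\theta^i(x,a)}=n\,w^i(x)\pi^i(a\mid x)\big(\mathbb E[R\mid x,a]-\mathbb E[R\mid x]\big).$$
Given $x$, the action is independent of the past, so the past cancels from the linear term. Hence the derivative equals
$$\frac{w^i(x)\pi^i(a\mid x)}m\big(\operatorname{Adv}^i_{\tilde r}(x,a)+\text{error}\big),\qquad|\text{error}|\le2\varepsilon .$$
By (1)–(3), the advantage is always at most $2\varepsilon+1/M$. It is at least $-2\varepsilon-1/M$ when $\pi^i(a\mid x)\ge m^{-2}$.

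It remains to find linearizations. For a state $s$, the other $M-1$ episodes contribute a sum $z$ with mean $\zeta\in[Mb(s)-1,Mb(s)]$.

*Part 1.* We claim that $\mathbb E[\varphi(z+y(s))-\varphi(z)]$ is within $4$ of $y(s)\log(1+Mb(s))$.

- If $\zeta\ge1$, this follows from Lemma A.2 and $\zeta\le1+Mb(s)\le3\zeta$.
- If $\zeta<1$, the expected increment lies in $[-1,1+\log2]$ and the other term lies in $[0,\log3]$.

Thus $(r',4S)$ linearizes $R$, and all advantages are at most $8S+1\le9S$. Apply (6) and average over the agents.

*Part 2.* Now $\zeta\ge M\beta/2$ and $|\log\zeta-\log(Mb(s))|\le2/(M\beta)$. By Lemma A.2, the pair $(r,7S/(M\beta))$ linearizes $R$. This gives the advantage bounds, and (6) gives the second inequality in (7). The first follows from
$$\langle r,d^\star-\bar d\rangle=g+\mathrm{KL}(d^\star\|b)-\mathrm{KL}(\bar d\|b),$$
since (2) gives $\mathrm{KL}(\bar d\|b)\le-\log(1-\rho)\le2\rho$. ∎

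### A.3 Second-Order Conditions

The derivative of agent $i$'s expected training frequency vector with respect to $\theta^i(x,a)$ is
$$u^i_{x,a}=w^i(x)\pi^i(a\mid x)\big(\psi^i(x,a)-\psi^i(x)\big).$$
Its coordinates sum to zero.

**Lemma A.4.** If $M\beta\ge2$, all but at most $S-1$ agents satisfy
$$\max_{x,a}\|u^i_{x,a}\|_2\le\gamma:=\frac{12S}{m\sqrt n\,\beta^{3/2}} .$$

*Proof.* Suppose that $S$ agents, numbered $1,\dots,S$, each have a coordinate $(x_i,a_i)$ whose vector $u_i$ has norm greater than $\gamma$. These vectors lie in a space of dimension $S-1$. Choose a unit vector $c$ with $\sum_ic_iu_i=0$.

*An affine path.* Changing the chosen coordinate changes $p_i=\pi^i(a_i\mid x_i)$ and preserves the ratios among the other actions. The law of an episode is affine in $p_i$.

Let $\delta_i$ be the derivative of that law with respect to the coordinate. It equals $w^i(x_i)p_i(1-p_i)$ times a difference of two probability measures. Hence $|\delta_i(h)|$ is at most one quarter of the oscillation of any function $h$. Also $\delta_i(Y)=u_i$.

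Let $j(\tau)$ be the expected pooled entropy when these episode laws are shifted by $\tau c_i\delta_i$. The second derivative of $p_i$ with respect to its coordinate is $1-2p_i$ times the first. Therefore
$$c^\top\nabla^2\mathcal J\,c=j''(0)+\sum_ic_i^2(1-2p_i)\frac{\partial\mathcal J}{\partial\theta^i(x_i,a_i)},$$
and (3) gives $j''(0)\le3\lambda A$.

*An exact formula.* Fix a state $s$, and put $\zeta=Mb(s)\in[2,M]$. Define
$$L_i(\xi)=\mathbb E_ie^{-\xi Y(s)},\qquad G=\prod_{i=1}^mL_i^n,\qquad\ell_i=\frac{\delta_i(e^{-\xi Y(s)})}{L_i},$$
where $\mathbb E_i$ refers to a training episode of agent $i$.

Insert (4) into the entropy. The integrand is a polynomial in $\tau$, so we may differentiate under the integral. Only the exponential term has a second derivative, and we obtain
$$m\,j''(0)=\sum_s\int_0^\infty G\Big[\sum_ic_i^2\ell_i^2-n\Big(\sum_ic_i\ell_i\Big)^2\Big]\frac{d\xi}{\xi^2}.\tag{8}$$

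*The range $\xi\le1$.* We have $|\delta_i(e^{-\xi Y(s)})+\xi u_i(s)|\le\xi^2/8$ and $|u_i(s)|\le1/4$. Also $1\le1/L_i\le1+2\xi$. Together these give $|\ell_i+\xi u_i(s)|\le\xi^2$, and so
$$\Big(\sum_ic_i\ell_i\Big)^2\le S\xi^4,\qquad\ell_i^2\ge\tfrac12\xi^2u_i(s)^2-\xi^4 .$$
By (5), $\int_0^1G\,d\xi\ge1/(2M)$ and $\int_0^1G\xi^2d\xi\le16/\zeta^3$. This range contributes at least
$$\frac1{4M}\sum_ic_i^2u_i(s)^2-\frac{32nS}{\zeta^3}.$$

*The range $\xi\ge1$.* The bracket in (8) equals
$$-n\sum_{i\ne i'}c_ic_{i'}\ell_i\ell_{i'}-(n-1)\sum_ic_i^2\ell_i^2 .$$
Consider a term with nonzero coefficient. The product $G\ell_i\ell_{i'}$ consists of two factors of size at most $1/4$ and the Laplace transforms of $M-2$ episodes. By (5), its absolute value is at most $\frac1{16}e^{-(\zeta-2)/2}\le2/\zeta^3$. This range contributes at least $-2nS/\zeta^3$.

*Conclusion.* Summing over the states,
$$3\lambda Am\ge\frac{\min_i\|u_i\|_2^2}{4M}-\frac{34nS^2}{(M\beta)^3}.$$
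With (1), this gives
$$\min_i\|u_i\|_2^2\le\frac{12}{m^2n}+\frac{136S^2}{m^2n\beta^3}\le\gamma^2,$$
a contradiction. ∎

**Lemma A.5.** If $\max_{x,a}\|u^i_{x,a}\|_2\le\gamma$, then $W(\pi^i)\le\nu+2SAT\gamma/d_{\min}$.

*Proof.* Reveal the states and actions of an ordinary episode one at a time. Then $W(\pi^i)$ is the sum of the second moments of the increments of the Doob martingale of $Y$.

*Action increments.* These are $\psi^i(x,a)-\psi^i(x)$, and they have Euclidean norm at most $\sqrt2$. An ordinary episode visits $x$ with probability at most $w^i(x)/(1-\rho)$, and $\rho\le1/4$. Their total contribution is at most
$$\frac{\sqrt2}{(1-\rho)d_{\min}}\sum_{x,a}\|u^i_{x,a}\|_2\le\frac{2SAT\gamma}{d_{\min}} .$$

*State increments.* Generate the episode by first drawing the deterministic policy $f$ of Section 2. Define $\psi^f$ in the same way as $\psi^i$. The vectors $\psi^f(t,\cdot)$ depend only on the choices of $f$ at times $t$ and later. They are therefore independent of the episode up to $s_t$, and they have mean $\psi^i(t,\cdot)$.

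It follows that the increment on revealing $s_t$ under $\pi^i$ is the conditional expectation of the corresponding increment under $f$. By Jensen's inequality, the state increments contribute at most $\mathbb E\,W(f)\le\nu$. ∎

The exceptional agents have $W\le\Lambda$. Lemmas A.1, A.4 and A.5 thus show that, whenever $M\beta\ge2$,
$$\operatorname{Def}\le\frac\nu m+\frac{(S-1)\Lambda}{m^2}+\frac g{d_{\min}}+\frac{2SAT\gamma}{m\,d_{\min}}.\tag{9}$$

### A.4 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Implied constants depend only on the environment. Since $\operatorname{Def}\le\log S$ and $W\le\Lambda$, we may assume that $m$ is large.

*Every state has constant mass.* By (2), $\langle r',\bar d\rangle\le\langle-\log b,\bar d\rangle\le\log S+1$. Lemma A.3(1) then gives $\langle r',d^\star\rangle\le9ST+\log S+1$. Every coordinate of $r'$ is at least $-1$, so
$$r'(s)\le K_0:=\frac{9ST+\log S+2}{d_{\min}} .$$
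Hence $\beta\ge e^{-K_0}-1/m$. For large $m$ we obtain $m\beta\ge2$, $\alpha=O(1/m)$ and $\gamma=O(1/m)$. Lemmas A.4 and A.5 prove the statement about individual agents. By (9), it remains to prove $g=O(m^{-2})$.

*The mean is accurate to second order.* Choose an agent uniformly and draw its deterministic policy $f$. Let $\omega$ be the law of $f$, so that $\sum_f\omega(f)d_f=\bar d$. With $r=-\log b$, put
$$\operatorname{gap}(f)=\max_{f'}\langle r,d_{f'}\rangle-\langle r,d_f\rangle\in[0,\log(1/\beta)].$$
Except with probability $SAT/m^2$, every action of $f$ has probability at least $m^{-2}$ under the chosen agent's policy. In that case, Lemma A.3(2) and (6) give $\operatorname{gap}(f)\le2T\alpha$.

We now use Hoffman's (1952) error bound. It states that the distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints. Apply it to the set of probability vectors $\omega^\star$ with $\sum_f\omega^\star(f)d_f=d^\star$. We obtain such a vector with
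$$\|\omega-\omega^\star\|_1\le\kappa\|\bar d-d^\star\|_1\le\kappa\sqrt{2g},$$
where $\kappa$ depends only on the environment. Consequently,
$$\langle r,d^\star-\bar d\rangle=\sum_f\big(\omega(f)-\omega^\star(f)\big)\operatorname{gap}(f)\le2T\alpha\kappa\sqrt{2g}+\frac{SAT\log(1/\beta)}{m^2}.$$
By (7), $g\le O(1/m)\sqrt g+O(m^{-2})$. Therefore $g=O(m^{-2})$. ∎

*Proof of Theorem 4.2.* We use $B\ge8$, $Bd_{\min}\ge4$ and $ST\le B^2d_{\min}^2$.

By (2), $\beta\ge1/(B^4m^2)$, so $M\beta\ge B^5$. Then (7) gives
$$\mathrm{KL}(d^\star\|b)\le\frac{15ST}{B^5}+\frac2{B^3}\le\frac{d_{\min}^2}2 .$$
Pinsker's inequality yields $\beta\ge d_{\min}/2$. Applying (7) again with this better bound,
$$\frac g{d_{\min}}\le\frac1{m^2}\Big(\frac{30}{B^7}+\frac1{2B^2}\Big)\le\frac1{4m^2}.$$

Next, $S/d_{\min}^{3/2}\le B^{3/2}$ and $n\ge2B^9$, so $\gamma\le24/(mB^3)$. Hence
$$\frac{2SAT\gamma}{d_{\min}}\le\frac{48}{mB^2}\le\frac3{4m}.$$
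Lemmas A.4 and A.5 give the statement about individual agents. The last two terms of (9) sum to at most $1/m^2\le\Lambda/m^2$, which gives the deficit bound. ∎

### A.5 Proof of Theorem 4.3

*The environment.* The states are $o,v_1,\dots,v_k,v_1',\dots,v_k'$. An episode has $k$ blocks of four steps. Each block begins at $o$, where the agent chooses $+$ or $-$. The next three states are forced:

| Block | Action $+$ | Action $-$ |
|---|---|---|
| $j<k$ | $v_{j+1},\ v_{j+1},\ v_j'$ | $v'_{j+1},\ v'_{j+1},\ v_j$ |
| $k$ | $v_k,\ v_1,\ v_1'$ | $v_k',\ v_1,\ v_1'$ |

Time-dependent kernels implement this table. All unspecified transitions lead to $o$.

Every episode visits each pair $\{v_j,v_j'\}$ exactly three times. Fair choices balance each pair, so $d^\star(o)=1/4$ and every other state has optimal mass $3/(8k)$.

*The entropy of a deterministic team.* Let $h_j$ be the number of agents choosing $+$ in block $j$ minus the number choosing $-$, and set $h_0=0$. Let $D_j$ be the total count of $v_j$ minus that of $v_j'$. Then
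$$D_j=2h_{j-1}-h_j\quad(j<k),\qquad D_k=2h_{k-1}+h_k .$$
The deficit is $\frac1{mT}\sum_j(\chi(D_j)-\chi(0))$, where
$$\chi(D)=\varphi\Big(\frac{3m+D}2\Big)+\varphi\Big(\frac{3m-D}2\Big),\qquad\chi'(D)=\operatorname{artanh}\frac D{3m},\qquad\chi''\ge\frac1{3m}.$$

Choose $D_j=2^{k-j}$ for $j<k$, and $D_k=0$. The resulting $h_j$ are even and satisfy $|h_j|\le2^{j+k}/3\le m$, so some team realizes them. Its deficit is at least
$$\frac1{4km}\cdot\frac{D_1^2}{6m}=\frac1{96km}.$$

*Local optimality.* Switching one agent in block $j<k$ changes $(D_j,D_{j+1})$ by $\pm(-2,4)$. We have $|D_j-2D_{j+1}|\le2$. For every index $l$, we also have
$$\Big|\chi'(D_l)-\frac{D_l}{3m}\Big|\le\Big(\frac{D_l}{3m}\Big)^3\le\frac1{216m}.$$
The switch therefore increases $\sum_l\chi(D_l)$ by at least
$$\frac{2^2+4^2}{6m}-\frac4{3m}-\frac6{216m}>0 .$$
A switch in block $k$ also increases this sum, because $D_k=0$.

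The expected entropy is multilinear in the $mk$ probabilities of choosing $+$. Every edge of the cube leaving our vertex strictly decreases it. The vertex is thus its unique maximizer on some compact neighborhood $U$ in the cube.

Finally, maximize $F$ over teams whose choice probabilities lie in $U$. The barrier makes all probabilities positive at a maximizer. As $\rho,\lambda\to0$, the choice probabilities of the maximizers converge to the vertex. For small $\rho$ and $\lambda$, the maximizers are therefore local maxima of $F$ with deficit at least $1/(100km)$. ∎

### A.6 Proof of Theorem 5.1

We use the guarantee of Jin et al. (2021) for perturbed stochastic gradient methods, in the following form.

> Let $F:\mathbb R^D\to\mathbb R$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, with $L_1,L_2\ge1$. Suppose $\sup F-F(0)\le\Delta$, and suppose unbiased gradient estimates have error at most $G$. For $0<\epsilon\le L_1^2/L_2$, there are a step size and a Gaussian noise level, determined by these quantities and $\delta$, with the following property. With probability at least $1-\delta/2$, one of the first $\operatorname{poly}(D,L_1,L_2,\Delta,G,1/\epsilon,\log(1/\delta))$ iterates started from $0$ satisfies $\|\nabla F\|_2\le\epsilon$ and $\nabla^2F\preceq\sqrt{L_2\epsilon}\,I$.

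Here $D=mSAT$. Up to a term independent of $\theta$, the log-probability of the $M$ episodes is a sum of at most $MT$ log-softmax terms. The first three derivatives of each term along a unit direction are bounded by an absolute constant. The pooled entropy lies in $[0,\log S]$, so the derivatives of $\mathcal J$ of order $l\le3$ are $O((MT)^l\log S)$. The second and third derivatives of the barrier term are $O(\lambda A)$.

The gradient estimate in Algorithm 1 is unbiased, with error $O(MT\log S)$. Also $\sup F-F(0)\le\log S+\lambda D\log A$.

Take $\epsilon=\min\{\lambda/2,\lambda^2/L_2\}$. With probability at least $1-\delta/2$, one of polynomially many iterates is then stable. Theorem 4.1 or 4.2 applies to it.

By Hoeffding's inequality, $O(m^4\log^2S\,\log(2K/\delta))$ ordinary team rollouts per iterate estimate all single-trial entropies within $1/(2m^2)$, with probability at least $1-\delta/2$. Returning the best estimate loses at most $1/m^2$. ∎

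### A.7 Proof of Proposition 6.1

*Part 1.* By Lemma A.1,
$$\operatorname{Def}\ge\|d_\pi-d^\star\|_2^2+\frac1N\mathbb E\|Y-d_\pi\|_2^2\ge\frac1N\mathbb E\|Y-d^\star\|_2^2\ge\frac{\sigma^2}N .$$

*Part 2.* Condition on an episode up to its last transition. The conditional variance of $Y$, summed over coordinates, is
$$\frac{1-\sum_{s'}P_{T-2}(s'\mid s,a)^2}{T^2}\ge\frac p{T^2}.$$
Independence and Lemma A.1 give the claim.

*Part 3.* Let $T=2$. From a fixed initial state, the agent chooses one of $2k$ absorbing states. Then $d_{\min}=1/(4k)$ and $\Lambda=(2k+1)/2$.

Let $\hat p$ be the empirical distribution of the choices. The deficit is half the expected relative entropy of $\hat p$ with respect to the uniform distribution. Since $m/(2k)$ is a half-integer, $|2k\hat p(v)-1|\ge\epsilon:=k/m$ for every absorbing state $v$.

For $\epsilon\le1$ and $|z-1|\ge\epsilon$, we have $z\log z-z+1\ge\epsilon^2/3$. Averaging over $v$ gives
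$$\operatorname{Def}\ge\frac{k^2}{6m^2}\ge\frac{S\Lambda}{27m^2}.\qquad∎$$
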